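# Recovering Global Treatment Effects without a Choice Model: An Alternating Ranks Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content platforms test a new scoring algorithm by giving it to a random half of their creators. Treated and control items then compete for exposure, and the effect of a full rollout must be recovered from a mixed market. With $K$ items per consideration set, existing estimators either impose a logit model on the algorithm or pay a variance of order $2^K$. We show that when only the exposed item is logged, the exponential cost is unavoidable, and consequential failures of the logit model can be undetectable. Logging the realized ranking removes the problem. Given the viewer response function, an alternating sum down the ranking of the larger arm is exactly unbiased for every joint distribution of scores, with variance at most $4\sqrt K+12$. The minimax mean squared error is of order $\min\{\sqrt K,\log N\}/N$, where $N$ is a sample size adjusted for creators shared across queries. We obtain the sharp rate for ranked slates as well, and show that one additional logged rank per arm is worth a factor $K$ in sample size. When the response function is learned, a debiased version gives valid confidence intervals.

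## 1. Introduction

Online platforms allocate promotional traffic by scoring the items eligible for a viewer and showing the highest-scoring one. Before replacing the scoring algorithm, a platform wants to know the global treatment effect (GTE), the change in outcomes if every creator were moved to the new algorithm. A creator-side experiment does not reveal this directly, because an item's exposure depends on the treatment of its competitors.

Zhan, Han, Hu and Jiang (2024) show that this interference can reverse the sign of a difference-in-means estimate. They correct it by fitting a multinomial logit model of the algorithm together with a model of viewer responses. Their guarantee requires the logit model to be right. The unbiased model-free alternative they consider, inverse propensity weighting (IPW), uses only queries in which all $K$ candidates share an arm, and has variance of order $2^K$. A production ranker depends on unlogged signals and need not resemble a logit model. This leaves a basic question: can the GTE be estimated at a practical cost without modeling the algorithm?

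The answer depends on what is logged. We allow the treatment and control scores of all items to have an arbitrary joint distribution. For a 50/50 experiment with effective sample size $N$ and a known response function, we prove the following rates.

| Data recorded for each query | Minimax mean squared error |
|---|---|
| Exposed item | $\min\{1,\,2^K/N\}$ |
| Realized ranking | $\min\{\sqrt K,\log N\}/N$ |
| Realized ranking, slates of fixed size $s$ | $\min\{\sqrt K,\log N\}^{2s-1}/N$ |

The estimator behind the second row is simple. Take the arm that holds a majority of the consideration set and list its items in score order. Add and subtract their expected responses in turn, stopping when $\lfloor K/2\rfloor$ of them remain, and rescale. No counterfactual score is used. At $K=15$, the value in the field study of Zhan et al., the variance per query is below 28, against a worst case of 65,536 for IPW.

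Two further results guide practice. About $\log_4N$ ranks per arm suffice for a nearly parametric rate. With shorter logs and large $K$, each further rank roughly halves the error, a gain that otherwise takes $K$ times as much data. Finally, when responses must be learned, the estimator can be debiased without a choice model.

### 1.1. Related Literature

The closest work is Zhan et al. (2024), whose sampling scheme, estimand and response model we keep. Other corrections use logit demand (Johari et al. 2022) or large-market structure (Munro 2025). Without such structure, negative results are known for unbiased estimators in inventory models (Johari et al. 2024) and for static estimators (Delarue and Lobel 2026). Potential scores are analogous to the potential bids of Basse et al. (2016).

A second approach changes the experiment. Counterfactual interleaving ranks items under both algorithms (Nandy et al. 2021, Wang and Ba 2023), and isolated submarkets thin the catalog (Shen et al. 2026). We change only the log. Athey et al. (2026) also log unexposed items, together with relative exposure probabilities, to estimate effects of content features.

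Our techniques have precedents elsewhere. Alternating signs undo random thinning in species estimation (Good and Toulmin 1956) and in lossy population recovery (Dvir et al. 2012), where Polyanskiy et al. (2017) establish a transition at erasure probability one half. We borrow binomial smoothing from Efron and Thisted (1976) and Orlitsky et al. (2016). Our generating functions are those of trace reconstruction (De et al. 2017, Nazarov and Peres 2017), and our debiasing follows Chernozhukov et al. (2021). In discrete choice, Seshadri and Ugander (2019) bound the power of tests of the logit model, and Chierichetti et al. (2024) learn random utility models from small slates. To our knowledge, the application to algorithmic interference, the stopping rule that lowers the variance from $K$ to $\sqrt K$ without bias, and the matching lower bounds are new.

## 2. Background on Creator-Side Experiments

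### 2.1. Target Estimand

A viewer query $U=(\vec C,\vec X,\vec S,\vec Y)$ has $K\ge3$ distinct creators $C_1,\dots,C_K$ from a finite catalog, each with one item. Item $k$ has viewer–item features $X_k$, potential scores $S_k(0)$ and $S_k(1)$, and a response $Y_k\in[0,1]$ that is seen if it is exposed. Scores of different items never tie. Their joint distribution is otherwise unrestricted.

Queries $U_1,\dots,U_n$ are i.i.d. Independently, each creator $c$ receives one arm $W_c\sim\mathrm{Bernoulli}(1/2)$, which it keeps in all queries. Write $W_k=W_{C_k}$. The platform exposes $k^*=\arg\max_kS_k(W_k)$. The logit model is the special case $S_k(w)=s_0(X_k)+ws_1(X_k)+\epsilon_k$ with i.i.d. Gumbel errors.

**Assumption 1 (Viewer Response).** $E[Y_k\mid\vec C,\vec X,\vec S]=z(X_k)$ for a function $z$ with values in $[0,1]$.

Let $k^*(w)=\arg\max_kS_k(w)$ be the winner when every creator is in arm $w$. The GTE is
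$$\tau=E\big[z(X_{k^*(1)})-z(X_{k^*(0)})\big].$$

### 2.2. Logs and Minimax Risk

We compare three records of a query.

- The *exposure log* is $(\vec C,\vec X,\vec W,k^*,Y_{k^*})$. These are the data of Zhan et al.
- The *depth-$m$ log* adds the $m$ highest-scoring items of each arm, in order within the arm.
- The *rank log* adds the order of all $K$ realized scores.

Shared creators limit the information in a sample. Let $\pi_c=P(c\in\vec C)$. For an integer $M\ge1$, consider all populations with $E[\max_{c\in\vec C}\pi_c]\le1/M$, and put
$$N=\min\{n,M\}.$$
By convention, $M=\infty$ means that every query has fresh creators.

Let $R_{\rm exp}$, $R_m$ and $R_{\rm rank}$ be the minimax root mean squared errors for $\tau$ over these populations under the three logs. In these definitions the estimator is given $z$, which isolates the cost of not knowing the algorithm. Section 5 treats unknown $z$. The symbol $\asymp$ hides universal constants.

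## 3. Limits of Exposure Logs

Let $P_0$ be the logit model with $s_0=s_1=0$, independent uniform features $X_k\in\{-1,1\}$, and $Y_k=(1+X_k)/2$. Its GTE is zero.

**Theorem 1 (Limits of Exposure Logs).**

*(i) $R_{\rm exp}^2\asymp\min\{1,2^K/N\}$.*

*(ii) Suppose creators do not recur. For odd $D\le K-2$, set*
$$\Sigma_D=\sum_{d\le D,\ d\text{ odd}}\binom{K-2}{d},\qquad\delta=\tfrac12\min\Big\{2^{-D},\sqrt{\Sigma_D/n}\Big\}.$$
*There are populations $P_\pm$, with the same features and responses as $P_0$, whose GTEs are $\pm\delta$. Given any features and arms, their exposure probabilities lie in $[(1-2\delta)/K,(1+2\delta)/K]$. Every event determined by $n$ exposure logs that has probability at most $0.05$ under $P_0$ has probability at most $0.23$ under $P_\pm$.*

The proof is in Appendix B. Part (ii) shows that the difficulty persists under nearly perfect overlap. Take $K=15$, $D=5$ and $n=1.6$ million. Then $\delta=1/64$, which is about $20/\sqrt n$. No 5% test of the logit model has power above 23%. A confidence interval that lies inside $(-\delta,\delta)$ with probability 95% under $P_0$ covers the true effect with probability at most 23% under $P_\pm$.

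## 4. Estimation from Rank Logs

### 4.1. Alternating Rank Estimator

Let $T_w$ be the number of items of a query in arm $w$. Let $z_{w,r}$ be the value of $z$ for the $r$-th highest-scoring of them, with $z_{w,r}=0$ for $r>T_w$. Set $b=\lfloor K/2\rfloor$ and $p=P(\mathrm{Bin}(K-1,\frac12)\ge b)\ge\frac12$. Define
$$\hat Q_w=\frac2p\sum_{r=1}^{T_w-b}(-1)^{r-1}z_{w,r},\qquad\Delta(z)=\hat Q_1-\hat Q_0.\tag{1}$$
At most one of the two sums is nonempty. The estimator of $\tau$ is the average of $\Delta(z)$ over queries.

For a toy example, take $K=3$ and number the items by treatment score, with expected responses $z_1,z_2,z_3$. The treated sets $\{1,2,3\}$, $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ give the sums $z_1-z_2$, $z_1$, $z_1$ and $z_2$. The other four sets give zero. The mean is $3z_1/8$, and $2/p=8/3$. Thus the occasions on which item 2 wrongly appears to be the best item cancel against those on which it is seen to be second.

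**Theorem 2 (Unbiasedness and Variance).** *For every query,*
$$E[\Delta(z)\mid U]=z(X_{k^*(1)})-z(X_{k^*(0)}),\qquad E[\Delta(z)^2\mid U]\le4\sqrt K+12.$$

The proof is in Appendix C. An item's sign depends on the arms of the items above it, while its inclusion depends on the arms of those below it. These are independent, so stopping early preserves the cancellation and leaves only $O(\sqrt K)$ terms on average.

### 4.2. Minimax Rate

For very large $K$ it pays to accept a small bias. Define the smoothed estimator
$$\hat Q_w^L=2\sum_{r=1}^L(-1)^{r-1}P\big(\mathrm{Bin}(L,\tfrac34)\ge r\big)\,z_{w,r}.\tag{2}$$
It needs only the depth-$L$ log.

**Theorem 3 (Minimax Rate).** *For all $K\ge3$, $n$ and $M$,*
$$R_{\rm rank}^2\asymp\frac{\min\{\sqrt K,\log(eN)\}}{N}.$$
*Estimator (1) attains $\sqrt K/N$. Estimator (2) with $L=1+\lceil\log_4N\rceil$ attains $\log(eN)/N$.*

The proof is in Appendix C. The lower bound covers all estimators, including those that use the order between treated and control items. Like Theorem 1(ii), it perturbs the logs of the logit model $P_0$.

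### 4.3. Logging Depth

**Theorem 4 (Ranks versus Sample Size).** *Let $m\ge1$, $d\ge0$ and $L=m+d$. There is a constant $C_L$, depending only on $L$, such that:*

*(i) if $N\ge C_LK^d$, then $R_m\le9\sqrt L\,2^{-L}$;*

*(ii) if $N\le K^{d+1}/C_L$, then $R_m\ge2^{-L}/(180\sqrt L)$.*

The proof is in Appendix D. Throughout the range $K^d\ll N\ll K^{d+1}$, the error is $2^{-(m+d)}$ up to a factor $O(\sqrt{m+d})$. To this accuracy, logging one more rank per arm is equivalent to multiplying $N$ by $K$.

### 4.4. Ranked Slates

Zhan et al. leave slates to future work. Suppose the $s$ highest-scoring items are shown in order. In Assumption 1, let the expected response be any function $z\in[0,1]$ of the ordered features of the slate. This permits position effects and interactions among displayed items.

**Theorem 5 (Ranked Slates).** *For $K\ge s+2$, with constants depending only on $s$,*
$$R_{\rm rank}^2\asymp\frac{\min\{\sqrt K,\log(eN)\}^{2s-1}}{N}.$$

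The estimators and proof are in Appendix E.

### 4.5. Scope and Assumptions

We require that an item's score not depend on other items' arms, and we take the query distribution as fixed. Feedback over time is therefore excluded, as it is in Zhan et al.

The response model cannot also be discarded. Appendix B shows that the indistinguishability in Theorem 1(ii) persists with full rankings if the features that drive responses are hidden. The equal split is essential too.

**Proposition 1 (Unequal Splits).** *Suppose creators are treated with probability $q\in(0,1)$, $q\ne\frac12$. There is $c=c(q)>0$ such that $R_{\rm rank}^2\ge c\min\{e^{cK},N^c\}/N$ whenever $K,N\ge1/c$.*

The proof is in Appendix B.

## 5. Estimation and Inference with Learned Responses

### 5.1. Debiased Estimator

We return to one exposed item. Let $\nu$ be the law of $X_{k^*}$ in the experiment, and let $\nu_w$ be the law of $X_{k^*(w)}$.

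**Assumption 2 (Overlap).** The density $\alpha=d(\nu_1-\nu_0)/d\nu$ exists and is bounded by a constant.

This holds in the logit model with bounded $s_1$. For candidate functions $\tilde z$ and $\tilde\alpha$, define
$$\psi(\tilde z,\tilde\alpha)=\Delta(\tilde z)+\tilde\alpha(X_{k^*})\big(Y_{k^*}-\tilde z(X_{k^*})\big).$$

**Proposition 2 (Double Robustness).** *Under Assumptions 1 and 2, for fixed $\tilde z$ with values in $[0,1]$ and fixed bounded $\tilde\alpha$, the sample mean of $\psi(\tilde z,\tilde\alpha)$ has bias $\int(\alpha-\tilde\alpha)(\tilde z-z)\,d\nu$ and variance at most $4(4\sqrt K+12+\|\tilde\alpha\|_\infty^2)/N$.*

Neither nuisance function requires a choice model. One learns $z$ by regressing $Y_{k^*}$ on $X_{k^*}$. By Theorem 2, $E\Delta(f)=\int f\alpha\,d\nu$ for bounded $f$. Hence $\alpha$ minimizes the observable loss $E[f(X_{k^*})^2-2\Delta(f)]$.

### 5.2. Asymptotic Results under Shared Creators

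Let $\hat z$ and $\hat\alpha$ be estimates, possibly fitted on the same sample. Write $\hat\psi_i=\psi_i(\hat z,\hat\alpha)$, and set
$$\hat\tau=\frac1n\sum_i\hat\psi_i,\qquad\hat\sigma^2=\frac1{n^2}\sum_{i,j}O_{ij}(\hat\psi_i-\hat\tau)(\hat\psi_j-\hat\tau),$$
where $O_{ii}=1$ and $O_{ij}=|\vec C_i\cap\vec C_j|$ for $i\ne j$. Let $\sigma_n^2$ be the variance of the sample mean of $\psi(z,\alpha)$, and let $\|f\|^2=E\sum_kf(X_k)^2$.

**Theorem 6 (Asymptotic Normality).** *Fix $K$ and let the population vary with $n$. Suppose Assumptions 1 and 2 hold uniformly, $\operatorname{Var}\psi(z,\alpha)$ is bounded away from zero, and:*

*(a) $\max_c\pi_c\le\rho_n/n$, where $1\le\rho_n=O(n^{1/4})$;*

*(b) $\hat z$ and $\hat\alpha$ lie in a nonrandom, uniformly bounded class that has a sup-norm $1/n$-net of size at most $e^{H_n}$, where $H_n\ge1$ and $\rho_nH_n=o(\sqrt n)$;*

*(c) $\|\hat z-z\|+\|\hat\alpha-\alpha\|=o_p(n^{-1/4})$.*

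*Then $(\hat\tau-\tau)/\sigma_n\Rightarrow\mathcal N(0,1)$ and $\hat\sigma^2\ge(1-o_p(1))\sigma_n^2$. In particular, $\hat\tau\pm1.96\,\hat\sigma$ has asymptotic coverage at least 95%.*

Both results are proved in Appendix F. Condition (b) replaces cross-fitting, because splitting queries does not give independent folds when creators recur.

## 6. Conclusion

A balanced creator-side experiment that logs its rankings recovers the GTE at a nearly parametric rate, whatever the distribution of scores. With exposure logs alone, one must accept either exponential variance or restrictions on the algorithm whose failure may be undetectable.

Our matching rates treat the response function as known. With learned responses we give upper bounds and conservative inference. Sharp rates for that case and for unequal splits remain open, and the estimators have not been tested on field data.

## Appendix A. Supporting Results for Shared Creators

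Two lemmas reduce the risk bounds to calculations for a single query.

**Lemma 1.** *If $\psi=\psi(U,\vec W)$ satisfies $E[\psi^2\mid U]\le v$, its sample mean has variance at most $2v/N$.*

*Proof.* For fixed $U$, expand $\psi$ in the orthonormal basis $\prod_{c\in A}(2W_c-1)$, indexed by sets $A$ of creators. The coefficient $\psi_U(A)$ vanishes unless $A\subseteq\vec C$. The summands are i.i.d. given the full assignment $W$, so
$$\operatorname{Var}\Big(\frac1n\sum_i\psi_i\Big)=\frac{\operatorname{Var}\psi}n+\frac{n-1}n\sum_{A\ne\emptyset}\big(E\psi_U(A)\big)^2.\tag{3}$$
By Cauchy–Schwarz, for $A\ne\emptyset$,
$$(E\psi_U(A))^2\le P(A\subseteq\vec C)\,E\psi_U(A)^2\le E\Big[\psi_U(A)^2\max_{c\in\vec C}\pi_c\Big].$$
The sum in (3) is therefore at most $v/M$. ∎

Our lower bounds use $X_k\in\{-1,1\}$ and $Y_k=z(X_k)=(1+X_k)/2$. A *type* is a value of $(\vec X,\vec S)$.

**Lemma 2.** *Let the treatment probability be at most $\frac12$, and fix one of the three logs. Suppose two laws of types have effects $\tau_0$ and $\tau_1$, and their single-query logs have $\chi^2$-divergence at most $1/N$. Then the minimax error satisfies $R\ge|\tau_1-\tau_0|/9$.*

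*Proof.* Form $M$ disjoint blocks of $K$ creators. Give each block a fixed type, drawn independently from law $j\in\{0,1\}$, and let each query choose a uniform block. The resulting population is admissible. Its GTE is an average of $M$ independent variables in $[-1,1]$ with mean $\tau_j$. An estimator with worst-case error $R'$ therefore estimates $\tau_j$ with root mean squared error at most $R'+M^{-1/2}$.

Given the chosen blocks, the data consist of at most $N$ independent logs and repetitions of them. The likelihood ratio has second moment at most $(1+1/N)^N\le e$. By Cauchy–Schwarz,
$$|\tau_1-\tau_0|\le E_1|\hat\tau-\tau_1|+E_1|\hat\tau-\tau_0|\le(1+\sqrt e)(R'+M^{-1/2}).$$
For $M=\infty$ the same inequality holds directly.

It remains to absorb $M^{-1/2}$. In each block, let items 1 and 2 have responses 1 and 0 and always outscore the others. Put both their treatment scores above both their control scores, and order the treatment scores by a fair coin. The coin changes the GTE by $1/M$ and is invisible unless both items are treated. The expected posterior variance of the GTE is thus at least $3/(16M)$, so $M^{-1/2}\le4R/\sqrt3$. Finally, $(1+\sqrt e)(1+4/\sqrt3)<9$. ∎

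## Appendix B. Proofs of Theorem 1 and Proposition 1

### B.1. A Family of Algorithms Close to Logit

Fix an odd $d\le K-2$, a number $\theta\in[-1,1]$, and $\phi:\{0,1\}\to[-1,1]$ with $\phi(0)=1$. Draw the following independently:

- uniform signs $X_k$ and uniform numbers $\eta_k\in(0,1)$;
- a uniformly random list $g_1,\dots,g_d,k',k''$ of distinct items;
- fair bits $x_1,\dots,x_d$.

In both arms, item $k'$ scores 3 and item $k''$ scores 2. The *gate* $g_i$ scores $4+\eta_{g_i}$ in arm $x_i$. Every remaining score of an item $k$ equals $\eta_k$. Call this the reference law. Let $P_{d,\theta}$ have density $1+\theta h$ with respect to it, where
$$h=\frac{X_{k'}-X_{k''}}2\prod_{i=1}^d\phi(x_i).$$

Under global arm $w$, item $k'$ wins exactly when all $x_i=1-w$. Otherwise a gate wins, and its response is uncorrelated with $h$. Since $E[z(X_{k'})(X_{k'}-X_{k''})/2]=\frac14$,
$$\tau(P_{d,\theta})=\theta\,2^{-d}\big(1-\phi(1)^d\big)/4.\tag{4}$$

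Call gate $i$ *active* if $W_{g_i}=x_i$. Under the reference law, the activity indicators are fair bits, independent of $\vec X$, $\vec W$, $\eta$ and the list. The realized ranking consists of the $a$ active gates, then $k'$ and $k''$, and then the other items in random order.

By symmetry this ranking is uniform and independent of $(\vec X,\vec W,a)$. The rank log therefore has the same law as under $P_0$. Given the log and $a$, the inactive gates occupy a uniform $(d-a)$-subset of the ranks $a+3,\dots,K$.

Write $(r)$ for the item of overall rank $r$. The likelihood ratio of the rank log is $1+\theta E[h\mid\text{log}]$, and
$$E[h\mid\text{log}]=2^{-d}\sum_{a=0}^d\binom da\frac{X_{(a+1)}-X_{(a+2)}}2\prod_{r\le a}\phi(W_{(r)})\ \operatorname*{avg}_A\prod_{r\in A}\phi(1-W_{(r)}),\tag{5}$$
where the average runs over those subsets $A$. This holds for any treatment probability.

**Lemma 3.** *Let the treatment probability be $\frac12$. Let $\beta_d\ge0$, indexed by odd $d\le K-2$, satisfy $\sum_d2^d\beta_d\le1$. There are laws with $\tau=\pm\frac12\sum_d\beta_d$ whose logs have the following divergences from those of $P_0$:*
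$$\chi^2_{\rm rank}=\frac12\sum_d\beta_d^2\Lambda_d,\qquad\chi^2_{\rm exp}\le\frac12\sum_d\frac{\beta_d^2}{\binom{K-2}d},\qquad\text{where }\Lambda_d=\sum_{a=0}^d\frac{\binom da^2}{\binom{K-a-2}{d-a}}.$$
*The features remain uniform, and the likelihood ratio of the exposure log is within $\sum_d\beta_d$ of one.*

*Proof.* Take $\phi(1)=-1$. Use $P_{d,\pm1}$ with probability $2^d\beta_d$, and $P_0$ with the remaining probability. Equation (4) gives $\tau$. The features remain uniform because $E[h\mid\vec X]=0$.

Under $P_0$, the variables $X_{(r)}$ and $\phi(W_{(r)})$ are independent uniform signs. A monomial in the arms in (5) has index set $\{1,\dots,a\}\cup A$. This set has size $d$ and smallest missing index $a+1$, so it determines $(d,a,A)$. All terms are therefore orthogonal, which gives $\chi^2_{\rm rank}$.

The exposure likelihood ratio is the conditional expectation of the rank likelihood ratio. For $a\ge1$, exchanging the items of ranks $a+1$ and $a+2$ preserves the measure and the exposure log, and negates term $a$. Only $a=0$ survives. Jensen's inequality gives both remaining claims. ∎

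Suppose instead that the ranking is observed but the $X_k$ are hidden, except through $Y_{k^*}$. The terms with $a\ge1$ again have conditional mean zero, so the bound on $\chi^2_{\rm exp}$ still applies. This proves the claim in Section 4.5.

### B.2. Proof of Theorem 1

For (ii), take $\beta_d=2\delta\binom{K-2}d/\Sigma_D$ for odd $d\le D$. Then $\sum\beta_d=2\delta$, $\sum2^d\beta_d\le1$, and $\chi^2_{\rm exp}\le2\delta^2/\Sigma_D\le1/(2n)$. The $n$ logs have divergence at most $e^{1/2}-1$. By Cauchy–Schwarz, the probability of the event is at most
$$0.05+\big(0.05\cdot0.95\,(e^{1/2}-1)\big)^{1/2}<0.23.$$

For (i), the IPW statistic $2^K(1\{\vec W=\mathbf1\}-1\{\vec W=\mathbf0\})Y_{k^*}$ is unbiased, with conditional second moment at most $2^{K+1}$. Lemma 1 and the zero estimator give the upper bound.

For the lower bound, let only item 1 have response 1. Items 1 and 2 have the same scores in both arms, and item 1 is higher with probability $(1+\theta)/2$. Every other item scores above them in control and below them in treatment. Then $\tau=(1+\theta)/2$, and the divergence from $\theta=0$ is $2^{2-K}\theta^2$. Apply Lemma 2 with $\theta^2=\min\{1,2^{K-2}/N\}$. ∎

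### B.3. Proof of Proposition 1

By relabeling the arms, assume $q<\frac12$. Take $\phi(1)=-q/(1-q)$. Then $E\phi(1-W_k)=0$ and $\lambda^2:=E\phi(W_k)^2<1$. Use the triangle inequality in (5), orthogonality within each average, and $\binom{K-a-2}{d-a}\ge((K-2)/d)^{d-a}$. These give
$$\big\|E[h\mid\text{log}]\big\|_2\le2^{-d}\Big(\lambda+\sqrt{d/(K-2)}\Big)^d.$$

Put $\kappa=(1+\lambda)/2$. For large $K$ and $N$, let $d$ be the largest odd integer with $d\le(K-2)(1-\lambda)^2/4$ and $(2/\kappa)^d\le\sqrt N$. With $\theta=(2/\kappa)^d/\sqrt N$, the divergence is at most $1/N$. By (4), $\tau\ge\kappa^{-d}/(4\sqrt N)$. Since $d$ is at least a constant multiple of $\min\{K,\log N\}$, Lemma 2 completes the proof. ∎

## Appendix C. Proofs of Theorems 2 and 3

Fix a query and an arm $w$. Number all $K$ items by decreasing $S_k(w)$, and call these numbers *positions*. Let $z_j$ be the expected response at position $j$, and let $I_j$ indicate that this item is assigned to arm $w$. The $I_j$ are independent fair bits.

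Put $T=\sum_jI_j$ and $\xi_j=\prod_{i\le j}(1-2I_i)$, with $\xi_0=1$. The $\xi_j$ are orthonormal, and $2I_j\xi_{j-1}=\xi_{j-1}-\xi_j$.

### C.1. Proof of Theorem 2

Let $J$ be the position of the arm's $(T-b)$-th item, with $J=0$ if $T\le b$. For $j\ge1$,
$$\{J=j\}=\Big\{I_j=1,\ \sum_{i>j}I_i=b\Big\}.$$
This event is independent of $I_1,\dots,I_{j-1}$. If $J=1$, then $p\hat Q_w=2z_1$. If $J=j\ge2$, then
$$p\hat Q_w=\sum_{i<j}z_i(\xi_{i-1}-\xi_i)+2z_j\xi_{j-1}=z_1+\sum_{i=1}^{j-2}(z_{i+1}-z_i)\xi_i+(2z_j-z_{j-1})\xi_{j-1}.$$
Hence $pE\hat Q_w=z_1\big(P(T>b)+P(J=1)\big)$. With $V=\sum_{i>1}I_i$, we have $P(T>b)=P(V>b)+\frac12P(V=b)$ and $P(J=1)=\frac12P(V=b)$. These sum to $p$, so $E\hat Q_w=z_1$.

Orthonormality also gives $E[(p\hat Q_w)^2\mid J=j]\le j+3$ for $j\ge1$. Since $E[T-b\mid J=j]=(j+1)/2$,
$$p^2E\hat Q_w^2\le2E(T-b)_++2P(T>b)\le\tfrac12(\sqrt K+3).$$
Here we used $P(T>b)\le\frac12$ and $E(T-b)_+\le\frac12E|T-K/2|+\frac14\le(\sqrt K+1)/4$. Thus $E\hat Q_w^2\le2\sqrt K+6$. The theorem follows because $\hat Q_1\hat Q_0=0$. ∎

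### C.2. Upper Bound in Theorem 3

Write $[x^j]F$ for a Taylor coefficient of $F$, and $\|F\|_1$ for the sum of the absolute values of all coefficients. Let $B(x)=(1-2x)/(2-x)$.

**Lemma 4.** *For $L\ge1$, we have $\|B^L\|_1\le4\sqrt L$. For every query,*
$$E\hat Q_w^L=z_1-2^{-L}\sum_{j=1}^Kz_j\,[x^{j-1}]B^L,\qquad E(\hat Q_w^L)^2\le12L.$$

*Proof.* On the unit circle, $|B|=1$ and $|B'|\le3$. By Parseval's identity, the coefficients $b_j$ of $B^L$ satisfy $\sum b_j^2=1$ and $\sum j^2b_j^2\le9L^2$. Applying Cauchy–Schwarz separately to $j\le3L$ and $j>3L$ gives $\|B^L\|_1\le\sqrt{3L+1}+\sqrt{3L}\le4\sqrt L$.

Position $j$ holds the arm's $r$-th item with probability $\binom{j-1}{r-1}2^{-j}=[x^j]\varphi^r$, where $\varphi(x)=x/(2-x)$. Estimator (2) averages the sums $2\sum_{r\le t}(-1)^{r-1}z_{w,r}$ over $t\sim\mathrm{Bin}(L,\frac34)$. The formula for its mean follows from
$$2\sum_{r=1}^t(-1)^{r-1}\varphi^r=x\big(1-(-\varphi)^t\big),\qquad E(-\varphi)^t=\Big(\frac{1-3\varphi}4\Big)^L=2^{-L}B^L.$$

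Now fix $1\le t\le L$. Let $J$ be the position of the arm's $t$-th item, or $K$ if there is none. With $z_{K+1}=0$, the truncated sum equals
$$z_1-z_{J+1}\xi_J+\sum_{j=1}^J(z_{j+1}-z_j)\xi_j.$$
The last term is a stopped martingale with second moment at most $EJ\le2L$. Each truncated sum, and hence their average, has $L^2$ norm at most $2+\sqrt{2L}\le\sqrt{12L}$. ∎

By Lemma 1, estimator (1) has mean squared error at most $(8\sqrt K+24)/N$. For the stated $L$, the sample mean of $\hat Q_1^L-\hat Q_0^L$ has mean squared error at most $64L\,4^{-L}+96L/N\le112L/N$.

### C.3. Lower Bound in Theorem 3

Suppose $d^2\le K-2$. With $\ell=d-a$, we have $\binom da\le d^\ell/\ell!$ and $\binom{K-a-2}{\ell}\ge(K-1-d)^\ell/\ell!$. Also $K-1-d\ge d^2-d+1\ge\frac34d^2$. Therefore
$$\Lambda_d\le\exp\big(d^2/(K-1-d)\big)\le e^{4/3}<4.$$

Set $D=\max\{1,\lfloor\min(\sqrt{K-2},\log_4N)\rfloor\}$, and take $\beta_d=1/(4\sqrt{ND})$ for odd $d\le D$. Since $2^D\le2\sqrt N$, Lemma 3 applies. It gives $\chi^2_{\rm rank}\le1/(8N)$ and $\tau\ge\frac1{16}\sqrt{D/N}$. As $D\asymp\min\{\sqrt K,\log(eN)\}$, Lemma 2 finishes the proof. ∎

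## Appendix D. Proof of Theorem 4 (Ranks versus Sample Size)

Keep the notation of Appendix C, and let $C_L$ change from line to line. Define $e_\ell$ by $\prod_j(1+t(2I_j-1))=\sum_\ell e_\ell t^\ell$. The functions $e_0,\dots,e_K$ form an orthogonal basis for the functions of $T$, and $Ee_\ell^2=\binom K\ell$. Let $E_q$ denote expectation when the $I_j$ are i.i.d. Bernoulli$(q)$. For any function $F$ of $I$,
$$E_{(1+t)/2}F=\sum_\ell t^\ell E[Fe_\ell].\tag{6}$$

### D.1. Upper Bound

Let $Z(y)=\sum_jz_jy^{j-1}$. Then $E_qz_{w,r}=q^rZ^{(r-1)}(1-q)/(r-1)!$. Taylor expansion gives
$$[t^\ell]\Big\{(1+t)^{-m}E_{(1+t)/2}\,z_{w,m}\Big\}=(-1)^\ell\binom{m+\ell-1}\ell Ez_{w,m+\ell}.$$
By (6), the statistic
$$(-1)^\ell\binom{m+\ell-1}\ell^{-1}z_{w,m}\sum_{i=0}^\ell\binom{-m}{\ell-i}e_i$$
has the same mean as $z_{w,m+\ell}$. It is computable from the depth-$m$ log. For $\ell\le d$, its second moment is at most $C_LK^d$.

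Substitute these statistics for the unlogged terms of (2). By Lemmas 4 and 1, the resulting estimator of $\tau$ has bias at most $8\sqrt L\,2^{-L}$ and variance at most $C_LK^d/N$. This proves (i).

### D.2. Lower Bound

Multiply $(1-2y)^L$ by Taylor polynomials of $(2-y)^{-L}$. The products converge to $B^L$ in $\|\cdot\|_1$. After normalizing one of them, we obtain a polynomial $G(y)=\sum_jc_jy^j$, depending only on $L$, such that
$$\|G\|_1\le1,\qquad c_0\ge2^{-L}/(5\sqrt L),\qquad G\text{ vanishes to order at least }L\text{ at }\tfrac12.$$
By enlarging $C_L$ in the hypothesis, we may assume $K\ge\deg G+2$.

Under the reference law, features are independent uniform signs and the treatment ranking $\sigma$ is uniform. Control scores are fixed and lie below all treatment scores. The alternative has density
$$1+\sum_{j\ge0}c_j\,\frac{X_{\sigma(j+1)}-X_{\sigma(j+2)}}2.$$
It leaves the global control value unchanged and raises the global treatment value by $c_0/4$.

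Put $I_j=W_{\sigma(j)}$ and $u_j=\sum_{i\le j}I_i$. Outside the event $\{u_j<m,\ I_{j+1}=I_{j+2}=1\}$, exchanging $\sigma(j+1)$ and $\sigma(j+2)$ preserves the depth-$m$ log and negates term $j$. The likelihood ratio minus one is therefore the conditional expectation, given the log, of
$$\sum_{a<m}f_a\,\frac{X_{[a+1]}-X_{[a+2]}}2,\qquad f_a=\sum_jc_j1\{u_j=a\}I_{j+1}I_{j+2}.$$
Here $[r]$ is the $r$-th treated item, and $f_a=0$ if $T<a+2$.

Given the features, the arms and the full order of the treated items, $I$ is uniform among strings with $T$ ones. Hence, by Jensen's inequality,
$$\sqrt{\chi^2}\le\sum_{a<m}\big\|E[f_a\mid T]\big\|_2,\qquad\big\|E[f_a\mid T]\big\|_2^2=\sum_\ell\frac{(E[f_ae_\ell])^2}{\binom K\ell}.$$

The polynomial $E_qf_a=q^{a+2}G^{(a)}(1-q)/a!$ does not depend on $K$. It vanishes at $q=\frac12$ to order at least $L-a\ge d+1$. By (6), the numbers $E[f_ae_\ell]$ are bounded by $C_L$ and vanish unless $d+1\le\ell\le\deg G+2$. Thus $\chi^2\le C_LK^{-(d+1)}$, and Lemma 2 gives $R_m\ge c_0/36$. This proves (ii). ∎

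## Appendix E. Proof of Theorem 5 (Ranked Slates)

Constants here depend on $s$. Let $X_{[r]}$ be the features of the $r$-th item of an arm, and define
$$\Gamma(t)=2^s\sum_{r_1<\dots<r_s\le\min(t,T)}(-1)^{r_s-s}\,z(X_{[r_1]},\dots,X_{[r_s]}).$$
The first estimator of the arm's global value is $\Gamma(T-b)/p$, where now $b=\lfloor(K-s+1)/2\rfloor$ and $p=P(\mathrm{Bin}(K-s,\frac12)\ge b)\ge\frac12$. The second averages $\Gamma(t+s-1)$ over $t\sim\mathrm{Bin}(L,\frac34)$.

*Bias.* Consider an increasing $s$-tuple of positions ending at $s+i$. It lies in the arm with probability $2^{-s}$. Let $u$ count the other items of the arm above its last position, and let $v$ count those below. These counts are independent, and $u\sim\mathrm{Bin}(i,\frac12)$.

In the first estimator, the tuple's expected weight is $E(-1)^u\,P(v\ge b)/p=1\{i=0\}$. So this estimator is unbiased.

In the second, the expected weight is $E[(-1)^u1\{t>u\}]$. This does not depend on $s$, so by Lemma 4 it equals $1\{i=0\}-2^{-L}[x^i]B^L$. Since $|B|\le\frac32$ on $|x|=\frac87$, Cauchy's estimate bounds the bias by
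$$(3/4)^L\sum_{i\ge0}\binom{s+i-1}{s-1}(7/8)^i=8^s(3/4)^L.$$

*Variance.* Let $F_j$ be the sum of $z$ over increasing tuples that end at position $j$ and whose first $s-1$ positions are in the arm. Then $0\le F_j\le j^{s-1}$, and $F_j$ depends only on $I_1,\dots,I_{j-1}$. Each $\Gamma(t)$ above equals $(-2)^{s-1}V_J$, where $J$ is the position at which the sum stops and
$$V_j=\sum_{i\le j}F_i(\xi_{i-1}-\xi_i).$$

Let $F_i'$ be $F_i$ with $I_{i-1}$ set to zero. Both $(F_i\xi_i)$ and $(F'_i\xi_{i-1})_{i\ge2}$ are martingale difference sequences. Moreover, $|F_i-F_i'|\le i^{s-2}$ for $s\ge2$, and $F_i=F_i'$ for $s=1$. The maximal Azuma inequality gives $\|\max_{i\le j}|V_i|\|_4\le Cj^{s-1/2}$.

For the first estimator, Hoeffding's inequality gives $P(J\ge j)\le e^{-(j-s)^2/(2K)}$ for $j\ge s$. For the second, it gives $P(J>j)\le e^{-j/8}$ for $j\ge4(L+s)$. Take $j_0=\lceil\sqrt K\rceil$ and $j_0=L$, respectively. Splitting $J$ into dyadic ranges and using Cauchy–Schwarz,
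$$EV_J^2\le Cj_0^{2s-1}\Big(1+\sum_{k\ge1}2^{k(2s-1)}P(J>2^{k-1}j_0)^{1/2}\Big)\le C'j_0^{2s-1}.$$
Lemma 1, with $L=\lceil2\log(eN)\rceil$, gives the upper bound.

*Lower bound.* Let the response be $(1+X)/2$ for the item in slot $s$. Lemma 2 still holds, after placing $s-1$ fixed items on top in its last step.

In the construction of Lemma 3, slot $s$ holds $k'$ when $s-1$ gates are active, and $k''$ when $s-2$ are. Since $\binom d{s-1}+\binom d{s-2}=\binom{d+1}{s-1}$, the calculation leading to (4) gives
$$|\tau|=\frac12\sum_d\beta_d\binom{d+1}{s-1}.$$

Take $D=\max\{s,\lfloor\min(\sqrt{K-2},\log_4N)\rfloor\}$ and $\beta_d=2^{-s-1}/\sqrt{ND}$ for odd $d\le D$. These weights satisfy $\sum2^d\beta_d\le1$. Each such $d$ has $d\le s$ or $d^2\le K-2$, so $\Lambda_d\le4^s$ and $\chi^2_{\rm rank}\le1/(8N)$. Finally, $|\tau|\ge cD^{s-1/2}/\sqrt N$, and Lemma 2 applies. ∎

## Appendix F. Proofs for the Debiased Estimator

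### F.1. Proof of Proposition 2

Theorem 2 gives $E\Delta(\tilde z)=\int\tilde z\alpha\,d\nu$. By Assumption 1, the correction term has mean $\int\tilde\alpha(z-\tilde z)\,d\nu$. Subtracting $\tau=\int z\alpha\,d\nu$ gives the bias. The variance bound follows from Theorem 2 and Lemma 1. ∎

### F.2. Proof of Theorem 6

We use two published results.

- **Finner (1992).** Let $F_j\ge0$ be finitely many functions of independent variables, with weights $w_j\ge0$. If the functions that depend on any one variable have total weight at most 1, then $E\prod_jF_j^{w_j}\le\prod_j(EF_j)^{w_j}$.
- **Janson (1988, Theorem 2).** Suppose $n$ uniformly bounded variables have a dependency graph of maximum degree at most $D_n\ge1$, and their sum has variance $V_n$. If $n^{1/4}D_n^{3/4}=o(V_n^{1/2})$, the standardized sum is asymptotically standard normal.

Write $\rho=\rho_n$ and $\psi_i=\psi_i(z,\alpha)$. By (3) and the proof of Lemma 1, $c/n\le\sigma_n^2\le C\rho/n$.

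**Step I: Concentration.** Let $h(U,\vec W)$ be centered and bounded by a constant, and put $g=e^{\lambda h}-1$. Then $E[e^{\lambda\sum_ih_i}\mid W]\le\exp(nE[g\mid W])$. Apply Finner's inequality, indexed by consideration sets $\mathbf c$, with $F_{\mathbf c}=\exp(\rho E[g\mid\vec C=\mathbf c,W])$ and $w_{\mathbf c}=nP(\vec C=\mathbf c)/\rho$. Together with Jensen's inequality, this gives
$$\log Ee^{\lambda\sum_ih_i}\le\frac n\rho\big(Ee^{\rho g}-1\big)\le Cn\rho\lambda^2Eh^2\qquad\text{for }|\lambda|\le\frac1{C\rho}.$$
Hence, with probability at least $1-2e^{-t}$,
$$\Big|\frac1n\sum_ih_i\Big|\le C\Big(\sqrt{\rho t\,Eh^2/n}+\rho t/n\Big).\tag{7}$$

**Step II: Replacing the nuisances.** Choose $r_n=o(n^{-1/4})$, with $r_n\ge1/n$, that bounds both nuisance errors with probability tending to one. For candidates within $O(r_n)$ of the truth, $\psi(\tilde z,\tilde\alpha)-\psi(z,\alpha)$ has $L^2$ norm $O(r_n)$. Its mean is $O(r_n^2)$ by the calculation in F.1.

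Apply (7) to these differences and to their absolute values, after centering, with a union bound over pairs of net points. The sample means deviate from their expectations by
$$O_p\big(r_n\sqrt{\rho H_n/n}+\rho H_n/n\big)=o_p(n^{-1/2}),$$
uniformly. Since $\psi$ is Lipschitz in the nuisances in sup norm,
$$\hat\tau=\frac1n\sum_i\psi_i+o_p(n^{-1/2}),\qquad\frac1n\sum_i|\hat\psi_i-\psi_i|=o_p(n^{-1/4}).\tag{8}$$

**Step III: Overlapping queries.** Link two queries if they share a creator. Given one query, another is linked to it with probability at most $K\rho/n$. A Chernoff bound shows that the maximum degree is at most $Cn^{1/4}$ with probability tending to one. Counting spanning trees, any $r\le4$ distinct queries are connected with probability $O((\rho/n)^{r-1})$.

Let $h_{ij}$ be a uniformly bounded function of $(U_i,\vec W_i,U_j,\vec W_j)$ that vanishes unless $i=j$ or the two queries are linked. If $i,j,k,l$ include $r$ distinct indices, then $\operatorname{Cov}(h_{ij},h_{kl})=O((\rho/n)^{r-1})$. For intersecting index pairs this follows from the connection bound. For disjoint pairs, the conditional means given the queries are independent, and the conditional covariance vanishes unless all $r$ queries are connected. Summing over indices,
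$$\operatorname{Var}\sum_{i,j}h_{ij}=O(n\rho^3)=o(n^2).\tag{9}$$

**Step IV: Normality.** Let $\mu_i=E[\psi_i\mid U_i]$, and let $V_n$ be the variance of $\sum_i\psi_i$ given the queries. By (9), $V_n=EV_n+o_p(n)$. Also $n^2\sigma_n^2=EV_n+n\operatorname{Var}\mu_1$. It suffices to consider subsequences on which $EV_n/(n^2\sigma_n^2)\to\gamma\in[0,1]$.

Given the queries, the links form a dependency graph. The conditional characteristic function of $\sum_i(\psi_i-\mu_i)/(n\sigma_n)$ therefore tends in probability to $e^{-\gamma t^2/2}$. This follows from Janson's theorem if $\gamma>0$, and from Chebyshev's inequality if $\gamma=0$.

The sum $\sum_i(\mu_i-\tau)/(n\sigma_n)$ is a function of the queries and tends to $\mathcal N(0,1-\gamma)$ by Lindeberg's theorem. Combining the two limits with (8) gives $(\hat\tau-\tau)/\sigma_n\Rightarrow\mathcal N(0,1)$.

**Step V: Variance estimation.** Define $\tilde\sigma^2$ like $\hat\sigma^2$, with $\psi_i-\tau$ in place of $\hat\psi_i-\hat\tau$. The degree bound, (8) and $\hat\tau-\tau=O_p(n^{-3/8})$ give $\hat\sigma^2-\tilde\sigma^2=o_p(1/n)$. By (9), $\tilde\sigma^2-E\tilde\sigma^2=o_p(1/n)$. Finally,
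$$E\tilde\sigma^2=\frac{\operatorname{Var}\psi}n+\frac{n-1}n\sum_cE\Big[\big(E[(\psi-\tau)1\{c\in\vec C\}\mid W]\big)^2\Big].$$
By Parseval's identity, term $c$ is at least $\sum_{A\ni c}(E\psi_U(A))^2$. Comparing with (3) gives $E\tilde\sigma^2\ge\sigma_n^2$. Since $\sigma_n^2\ge c/n$, we conclude that $\hat\sigma^2\ge(1-o_p(1))\sigma_n^2$. ∎
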